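# Polynomial-Size Universality of Neural Wave Functions with One Determinant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study neural networks that represent fermionic wave functions by a determinant of permutation-equivariant orbitals, as FermiNet does. The known universality theorems for such models give either no bound on the network size or a bound that is exponential in the number of particles. They leave open whether the determinant format can be far less efficient than other descriptions of a wave function. We show that, in the energy norm, its overhead is polynomial. Suppose that a circuit of size $S$, which need not be antisymmetric or continuous, approximates an antisymmetric function $\psi$ in $L^2$. Then one real determinant with continuously differentiable neural orbitals approximates $\psi$ in $H^1$. Its size is $S$ times a polynomial in the number of particles, the spatial extent, $\|\Delta\psi\|$, and the inverse error. Only one orbital depends on the target. For bound states of molecular Hamiltonians the regularity assumption holds automatically, and we obtain a bound on the variational energy.

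## 1 Introduction

Neural wave functions have become an accurate tool for the many-electron Schrödinger equation (Pfau et al., 2020; Hermann et al., 2020; von Glehn et al., 2023). They are trained by minimizing an energy. For this energy to be a finite upper bound on the ground-state energy, the model must be exactly antisymmetric in the $n$ particles and must belong to the Sobolev space $H^1$. The usual way to enforce antisymmetry is a *backflow determinant*

$$\Psi(x_1,\dots,x_n)=\det\big[\varphi_j(x_i;\{x_1,\dots,x_n\})\big]_{i,j=1}^n, \tag{1}$$

whose orbitals $\varphi_j$ come from a permutation-equivariant network.

How much does this format cost? Pfau et al. (2020) showed that one determinant represents every antisymmetric function, but their orbitals are discontinuous. Hutter (2020) proved an approximation theorem for networks with one determinant. He noted that it comes "without bound" and left size bounds to future work. Later theorems obtain uniform approximation with linearly many determinants (Fu, 2026) and density in Sobolev norms (Carleo and Rossi, 2026). To our knowledge, none of these results rules out a wave function that is easy to compute but needs exponentially large networks in the form (1).

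There are reasons to suspect that such functions exist. Exact representation of generic antisymmetric polynomials needs super-exponentially many polynomial backflow determinants (Huang et al., 2023). Simpler antisymmetric models are exponentially separated from one another (Zweig and Bruna, 2022). In addition, other antisymmetric layers outperform (1) on some systems (Lou et al., 2024). We prove that, in the energy norm and for targets of polynomially bounded regularity and extent, no super-polynomial gap exists.

Our first result is an efficient antisymmetrization theorem (Theorem 5). Take any compactly supported network $f$. Its antisymmetrization, a sum of $n!$ terms, can be approximated up to $H^1$ error $\varepsilon\|f\|_{H^2}$ by one real determinant, with polynomial overhead in size. If $f$ is already antisymmetric and has size $S$, the new size is $O(nS)$ plus a polynomial term that does not depend on $f$.

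Our second result drops all regularity requirements on $f$ (Theorem 7). It suffices that some circuit approximates the target in $L^2$. Consequently, a family of states with polynomially bounded $\|\Delta\psi\|$ has polynomial-size one-determinant approximations *if and only if* its amplitudes have polynomial-size circuit approximations (Corollary 8). Corollary 9 turns this into an energy bound for molecules.

Section 2 fixes notation. Section 3 introduces the model and a smooth sorting operator, and discusses earlier work. Sections 4 and 5 contain the two main results, and Section 6 concludes. The appendices prove the auxiliary statements and collect the facts about feedforward networks that we use.

## 2 Notation and Antisymmetric Functions

**Notation.** The spatial dimension $d\ge1$ is fixed, $n\ge2$, and $D=nd$. The letter $C$ denotes constants that depend only on $d$. The expression $\operatorname{poly}(\cdot)$ denotes a polynomial that depends only on $d$. We write $\|\cdot\|$ for the norm of $L^2(\mathbb R^D)$ and set

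$$\|f\|_{H^1}^2=\|f\|^2+\|\nabla f\|^2,\qquad \|f\|_{H^2}^2=\|(1-\Delta)f\|^2=\|f\|^2+2\|\nabla f\|^2+\|\nabla^2f\|^2 .$$

Functions are real-valued unless stated otherwise.

A *network* is a feedforward network with activation $\sigma(t)=\max(t,0)^2$, and its *size* counts its units and nonzero weights (Definition 14). Remark 6 covers tanh networks. We often use the step function

$$\eta(t)=2\sigma(t)-4\sigma(t-\tfrac12)+2\sigma(t-1).$$

It equals $0$ for $t\le0$ and $1$ for $t\ge1$, and it satisfies $0\le\eta'\le2$ and $|\eta''|\le4$.

**Antisymmetric functions.** A configuration is $x=(x_1,\dots,x_n)\in(\mathbb R^d)^n$. For a permutation $\pi$, let $\pi x=(x_{\pi(1)},\dots,x_{\pi(n)})$. A function is *antisymmetric* if $f(\pi x)=\operatorname{sgn}(\pi)f(x)$ for all $\pi$. Define

$$\mathcal Af(x)=\frac1{n!}\sum_\pi\operatorname{sgn}(\pi)f(\pi x),\qquad \langle f\rangle(x)=\frac1{n!}\sum_\pi f(\pi x).$$

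The operator $\mathcal A$ fixes antisymmetric functions. It does not increase $\|f\|$, $\|\nabla f\|$, or $\|f\|_{H^2}$.

## 3 Determinant Networks and Smooth Sorting

### 3.1 One-Determinant Networks

We work with a very restricted case of (1), so that our upper bounds also apply to richer models. Let $s_i=x_{i,1}$ be the first coordinate of particle $i$. If $d\ge2$, let $z_i=x_{i,1}+\mathrm i\,x_{i,2}$.

**Definition 1.** Let $\alpha$ and $\rho$ be networks of compatible dimensions.

(i) A *one-determinant network* is a function

$$\Psi(x)=\det\begin{pmatrix}1&s_1&\cdots&s_1^{n-2}&\varphi_1(x)\\ \vdots&\vdots&&\vdots&\vdots\\ 1&s_n&\cdots&s_n^{n-2}&\varphi_n(x)\end{pmatrix},\qquad \varphi_i(x)=\rho\Big(x_i,\sum_{k=1}^n\alpha(x_k)\Big).$$

(ii) For $d\ge2$, a *Jastrow network* is a function $\Psi(x)=\rho\big(\sum_k\alpha(x_k)\big)V(x)$. Here $V(x)=\prod_{i<j}(z_j-z_i)$, and the two outputs of $\rho$ are read as one complex number.

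In both cases, the size of $\Psi$ is the sum of the sizes of $\alpha$ and $\rho$.

Both models are antisymmetric and continuously differentiable for all weights. Expanding (i) along the last column gives

$$\Psi=\sum_{i=1}^nc_i\varphi_i,\qquad c_i(x)=(-1)^{n+i}\prod_{\substack{j<l\\ j,l\ne i}}(s_l-s_j). \tag{2}$$

Permuting the rows shows that $c_j(\pi x)=\operatorname{sgn}(\pi)c_{\pi(j)}(x)$.

**Remark 2.** In (i), the first $n-1$ orbitals are fixed one-particle functions, and the last uses one round of sum pooling (Zaheer et al., 2017). Up to the activation and the envelope, this is a special case of FermiNet with a single full determinant. It needs neither a two-electron stream nor attention. Model (ii) is one fixed Slater determinant times a symmetric factor, which is not required to be positive.

### 3.2 Buckets as Particle Identifiers

If the particles occupy different cells of a grid, the cells identify them and put them in order. This order jumps when a particle crosses a cell wall. We therefore blend several shifted grids.

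Let $J\in\mathbb N$, $h=1/J$, $T=D+1$, and $\gamma=h/(4T)$. For $t=0,\dots,T-1$, grid $t$ has the *walls*

$$W_t=\{(j+t/T)h:\ j=-1,\dots,J\}\subset\mathbb R .$$

Its *buckets* are the $(J+1)^d$ open cubes in $\mathbb R^d$ that are products of intervals between consecutive walls. We fix an order on the buckets of each grid. Set

$$b_t(v)=\sum_{w\in W_t}\Big[\eta\Big(\frac{v-w}\gamma+2\Big)-\eta\Big(\frac{v-w}\gamma-1\Big)\Big],\qquad \beta_t(x)=\sum_{i=1}^n\sum_{l=1}^db_t(x_{i,l}),$$

and

$$w_t=\sigma(1-\beta_t),\qquad p_t=w_t\prod_{t'<t}(1-w_{t'}).$$

**Lemma 3.** *The functions $p_t$ are symmetric, nonnegative, and sum to one. If some coordinate of $x$ is within distance $\gamma$ of $W_t$, then $p_t(x)=0$. Moreover, $\sum_t|\nabla p_t|\le L:=32DT/h$.*

**Proof.** Any two walls, from the same grid or from different grids, are at least $4\gamma$ apart. Thus $0\le b_t\le1$ and $|b_t'|\le2/\gamma$. The function $b_t$ equals $1$ within distance $\gamma$ of $W_t$ and vanishes at distance at least $2\gamma$. This gives $0\le w_t\le1$ and the vanishing claim.

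Each real number is at distance less than $2\gamma$ from at most one set $W_t$. Since $T>D$, every $x$ has some $t$ with $\beta_t(x)=0$. Hence $\sum_tp_t=1-\prod_t(1-w_t)=1$.

The same observation gives $\sum_t|\nabla w_t|\le2\sum_t|\nabla\beta_t|\le4D/\gamma$. Finally, for every $r$ we have $0\le\partial p_r/\partial w_r\le1$ and $\sum_{t>r}|\partial p_t/\partial w_r|\le1$. So $\sum_t|\nabla p_t|\le8D/\gamma=L$. ∎

**Definition 4.** Let $O_t$ be the set of configurations whose particles lie in $n$ different buckets of grid $t$. For $x\in O_t$, let $\pi_t=\pi_t(x)$ be the permutation for which $\pi_tx$ is sorted by bucket. Put $q_t=p_t\mathbf 1_{O_t}$ and $q=\sum_tq_t$. The *smooth sorting operator* is

$$\mathcal TF(x)=\sum_{t:\,x\in O_t}q_t(x)\operatorname{sgn}(\pi_t)F(\pi_tx).$$

The function $\mathcal TF$ is antisymmetric for every $F$, because the sorted list does not depend on the original order. Away from the walls, $\mathbf 1_{O_t}$ and $\pi_t$ are locally constant. Near the walls, $p_t$ vanishes. It follows that $\mathcal TF\in C^1$ whenever $F\in C^1$, and that

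$$0\le q\le1,\qquad \sum_t|\nabla q_t|\le L,\qquad \mathcal TF=qF\ \text{ if $F$ is antisymmetric}. \tag{3}$$

**Related literature.** Han et al. (2019) give explicit error bounds for antisymmetric approximation, using a number of determinants of order $\varepsilon^{-nd}$. Chen and Lu (2023) and Fu (2026) need only polynomially many antisymmetric building blocks, but combine them through general continuous functions. Abrahamsen and Lin (2023) obtain efficient approximations by sums of determinants for Barron functions, which are associated with networks of one hidden layer. The closest result to ours is that of Carleo and Rossi (2026). They prove Sobolev density for fixed antisymmetric factors multiplied by smooth symmetric functions, by passing to approximants that can be divided by those factors. We also modify the target and then divide. Our contribution is the polynomial bound on the whole network, relative to an arbitrary circuit for the target.

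Several ingredients of the proof are known. Proposition 13 writes the input into a table indexed by buckets, using smoothed indicators and a sum, and then compacts the table by prefix counts. This construction is due to Gonon, Meyer-Brandis, and Weber (2026, Appendices A and C), who extend Herzig et al. (2018). We apply it to particle positions. The operator $\mathcal T$ is a signed version of a weighted frame (Dym et al., 2024), built from shifted grids of the kind used by Ostrand (1965). Sampling permutations appears in Murphy et al. (2019), and our sampling estimates follow Maurey's argument (Pisier, 1981). Logarithmic cutoffs around sets of codimension two are classical.

Hutter (2020, Section 3) considers both sampling and sorting. He points out that the first loses exact antisymmetry and that the second is discontinuous for $d>1$. We use the two together, which avoids both defects.

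## 4 Efficient Antisymmetrization

We first convert an unconstrained network into a one-determinant network.

**Theorem 5.** *Let $R\ge1$ and $\varepsilon\in(0,1)$. Let $f:\mathbb R^D\to\mathbb R$ be a network of size $S$ that vanishes outside $[-R,R]^D$. Then there is a one-determinant network $\Psi$ of size at most $S\cdot\operatorname{poly}(n,R,1/\varepsilon)$ that vanishes outside $[-R,R]^D$ and satisfies*

$$\|\Psi-\mathcal Af\|_{H^1}\le\varepsilon\|f\|_{H^2}.$$

*If $f$ is antisymmetric, the size is at most $CnS+\operatorname{poly}(n,R,1/\varepsilon)$. For $d\ge2$, the same statements hold for Jastrow networks.*

**Proof.** *Step 1: scaling.* For any function $v$, put $\tilde v(x)=(2R)^{D/2}v(2Rx-R\mathbf 1)$. Then $\|v\|_{H^1}\le\|\tilde v\|_{H^1}$ and $\|\tilde v\|_{H^2}\le(2R)^2\|v\|_{H^2}$. This change of variables multiplies all $c_i$ by one constant and $V$ by another, so it preserves both models. After replacing $\varepsilon$ by $\varepsilon/(2R)^2$, we may assume that $f$ vanishes outside $\Omega=[0,1]^D$.

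*Step 2: construction.* Choose $J=\lceil Cn^6/\varepsilon^2\rceil$ so that the factor in Lemma 10 is at most $\varepsilon/4$. Choose $m=\lceil Cn^8/\varepsilon^2\rceil$ so that the factor in Proposition 12(iii) is at most $\varepsilon/4$. Let $\chi$ and $\vartheta_1,\dots,\vartheta_n$ be the polynomials of that proposition. For $K=\lceil16(4L^2+7)/\varepsilon^2\rceil$, draw independent uniform permutations $\tau_1,\dots,\tau_K$ and set

$$F(x)=\frac1K\sum_{k=1}^K\operatorname{sgn}(\tau_k)f(\tau_kx). \tag{4}$$

Proposition 13 provides networks $\alpha,\rho$ with $\varphi_i=\vartheta_i\,\mathcal TF$. By (2) and Proposition 12(ii), the resulting determinant is exactly

$$\Psi=\sum_ic_i\vartheta_i\,\mathcal TF=\chi\,\mathcal TF.$$

It vanishes outside $\Omega$. Its size is at most

$$Cn\,(KS+mn^4+nJ^d)\le C\big(n^{17}\varepsilon^{-6}S+n^{13}\varepsilon^{-2}+n^{6d+2}\varepsilon^{-2d}\big).$$

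*Step 3: error.* Write $\psi=\mathcal Af$ and $g=F-\psi$. By (3),

$$\Psi-\psi=\chi\,\mathcal Tg-\chi(1-q)\psi-(1-\chi)\psi. \tag{5}$$

All three terms vanish outside $\Omega$, and $0\le\chi\le1$ on $\Omega$. The function $|\nabla\chi|$ is symmetric, so Lemma 11 gives

$$\begin{aligned}\mathbb E\|\chi\,\mathcal Tg\|_{H^1}^2&\le\mathbb E\int_\Omega\Big((1+2|\nabla\chi|^2)(\mathcal Tg)^2+2|\nabla\mathcal Tg|^2\Big)\\ &\le\frac{(1+4L^2)\|f\|^2+2\|f\nabla\chi\|^2+4\|\nabla f\|^2}K\le\frac{4L^2+7}K\|f\|_{H^2}^2 .\end{aligned}$$

The last step uses Proposition 12(iii). We can therefore fix the permutations so that $\|\chi\,\mathcal Tg\|_{H^1}\le\frac\varepsilon4\|f\|_{H^2}$. For the other two terms, Lemma 10 and Proposition 12(iii) yield

$$\|\chi(1-q)\psi\|_{H^1}\le\|(1-q)\psi\|_{H^1}+\|\psi\nabla\chi\|\le\tfrac\varepsilon2\|\psi\|_{H^2},$$

$$\|(1-\chi)\psi\|_{H^1}\le\|(1-\chi)\psi\|+\|(1-\chi)\nabla\psi\|+\|\psi\nabla\chi\|\le\tfrac\varepsilon4\|\psi\|_{H^2}.$$

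Since $\|\psi\|_{H^2}\le\|f\|_{H^2}$, the error bound follows from (5).

If $f$ is antisymmetric, we take $F=f$. Then $g=0$, and $K$ can be replaced by $1$ in the size bound. For Jastrow networks we use the last parts of Propositions 12 and 13. They again give $\Psi=\chi\,\mathcal TF$, so Step 3 is unchanged. ∎

**Remark 6.** The upper bounds of this section and the next extend in three ways.

- *Complex targets.* Both models are linear in the output of $\rho$. We can treat the real and imaginary parts separately and combine them in one complex orbital or Jastrow factor.
- *Spin.* Give each particle an additional coordinate in $\{0,1\}$. Norms then include a sum over spins, while derivatives and convolutions act on positions. Take the buckets to be pairs of a cube and a spin value, and multiply each bucket indicator by the indicator of that value. Only particles of equal spin can now share a bucket, so Lemma 10 is applied to those pairs. The other steps are unchanged.
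- *The tanh activation.* Replace $\alpha$ and $\rho$ by tanh networks using Lemma 15(iii). Multiply $\Psi$ by $\prod_i\xi(x_i)$, where the envelope $\xi\in C_c^1(\mathbb R^d)$ equals one on a cube containing all particle positions in the support of $\Psi$. The size grows by a constant factor, and the additional $H^1$ error can be made arbitrarily small.

## 5 Approximation of Computable Wave Functions

Theorem 5 needs a bound on the second derivatives of the given network. We now place all regularity assumptions on the target.

A *circuit* is a straight-line program on real inputs whose steps are real constants, additions, multiplications, and thresholds $t\mapsto\mathbf 1_{\{t>0\}}$. Its size is the number of inputs and steps. Circuits simulate ReLU networks. They can also extract binary digits and simulate Boolean gates, so they cover every polynomial-time finite-precision algorithm. A *circuit function of size $S$ and range $R$* agrees with a circuit of size $S$ on $[-R,R]^D$ and vanishes elsewhere.

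**Theorem 7.** *Let $B,R\ge1$ and $\delta\in(0,1]$. Let $\psi\in H^2(\mathbb R^D)$ be antisymmetric with $\|\psi\|=1$ and $\|\Delta\psi\|\le B$. Suppose that $\|f-\psi\|\le\delta$ for a circuit function $f$ of size $S$ and range $R$. Then there is a one-determinant network $\Psi$ of size at most $S\cdot\operatorname{poly}(n,R,B,1/\delta)$, vanishing outside $[-2R,2R]^D$, such that*

$$\|\Psi-\psi\|\le2\delta,\qquad\|\nabla(\Psi-\psi)\|\le6\sqrt{B\delta}.$$

*For $d\ge2$, the same holds for Jastrow networks.*

**Proof.** Note that $\|f\|\le2$. Apply Proposition 16 with $\mu=\sqrt{\delta/B}$ and $\varepsilon=\delta/8$. We obtain a probability density $\kappa$ and a network $g$ with

$$\|g-\kappa*f\|_{H^2}\le\delta/4,\qquad\|g\|_{H^2}\le2M+1,\qquad M=290D^3/\mu^2.$$

Write $\kappa*f-\psi=\kappa*(f-\psi)+(\kappa*\psi-\psi)$. Plancherel's theorem and (8) give

$$\|\kappa*f-\psi\|\le\delta+\frac{\mu^2B}8=\frac98\delta,\qquad\|\nabla(\kappa*f-\psi)\|\le\frac{5\delta}\mu+\frac{\mu B}2=\frac{11}2\sqrt{B\delta}.$$

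Now apply Theorem 5 to $g$, with range $2R$ and accuracy $\delta/(8M+4)$. This gives $\Psi$ of the claimed size with $\|\Psi-\mathcal Ag\|_{H^1}\le\delta/4$. Since $\mathcal A\psi=\psi$,

$$\Psi-\psi=(\Psi-\mathcal Ag)+\mathcal A(g-\kappa*f)+\mathcal A(\kappa*f-\psi).$$

The first two terms contribute at most $\delta/2$ to each norm. The claim follows because $\delta\le\sqrt{B\delta}$. ∎

The assumption on $f$ is also necessary, so we obtain a characterization.

**Corollary 8.** *Let $(\psi_n)_{n\ge2}$ be normalized antisymmetric $n$-particle functions in $H^2$, with $\|\Delta\psi_n\|$ polynomially bounded in $n$. The following are equivalent. In each statement, the approximant must exist for all $n$ and $\varepsilon\in(0,1)$, with size and support radius polynomially bounded in $n/\varepsilon$.*

1. *$\psi_n$ is approximated up to $L^2$ error $\varepsilon$ by a circuit function.*
2. *$\psi_n$ is approximated up to $H^1$ error $\varepsilon$ by a one-determinant network.*
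3. *(For $d\ge2$.) $\psi_n$ is approximated up to $H^1$ error $\varepsilon$ by a Jastrow network.*

**Proof.** Theorem 7 with $\delta=\varepsilon^2/(64B)$ shows that 1 implies 2 and 3. Conversely, $\sigma(t)=t^2\mathbf 1_{\{t>0\}}$, and the polynomials $c_i$ and $V$ have circuits of polynomial size. So both models are circuits of polynomial size, after taking the real part in case 3. ∎

For molecules, the bound on $\Delta\psi$ follows from the Schrödinger equation. Let $d=3$ and $H=-\Delta+U$, where

$$U(x)=-\sum_{i,\nu}\frac{Z_\nu}{|x_i-r_\nu|}+\sum_{i<j}\frac1{|x_i-x_j|}.$$

The nuclei have arbitrary positions $r_\nu$ and charges $Z_\nu>0$. Put $\Lambda=2n\sum_\nu Z_\nu+n^2$. The variational energy of $\Psi$ is $\mathcal E(\Psi)=\big(\|\nabla\Psi\|^2+\int U\Psi^2\big)/\|\Psi\|^2$.

**Corollary 9.** *Let $\psi\in H^2$ be a normalized antisymmetric eigenfunction of $H$ with eigenvalue $E\le0$. Suppose that a circuit function of size $S$ and range $R\ge1$ approximates $\psi$ up to $L^2$ error $\delta\in(0,1/4]$. Then some one-determinant network $\Psi$ of size at most $S\cdot\operatorname{poly}(\Lambda,R,1/\delta)$ satisfies*

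$$|\mathcal E(\Psi)-E|\le324\,\Lambda^2\delta .$$

**Proof.** Hardy's inequality states that $\int_{\mathbb R^3}v^2/|y|^2\le4\int_{\mathbb R^3}|\nabla v|^2$. Applied to each term of $U$, it gives $\|Uv\|\le\Lambda\|\nabla v\|$ for $v\in H^1$. Hence

$$0\ge E\ge\|\nabla\psi\|^2-\Lambda\|\nabla\psi\|.$$

This implies $\|\nabla\psi\|\le\Lambda$ and $|E|\le\Lambda^2/4$. Therefore $\|\Delta\psi\|=\|(U-E)\psi\|\le2\Lambda^2$.

Apply Theorem 7 with $B=2\Lambda^2$ and put $v=\Psi-\psi$. Since $(H-E)\psi=0$,

$$\|\Psi\|^2|\mathcal E(\Psi)-E|=\Big|\|\nabla v\|^2+\int(U-E)v^2\Big|\le\Big(\|\nabla v\|+\frac\Lambda2\|v\|\Big)^2\le81\Lambda^2\delta .$$

Finally, $\|\Psi\|\ge1-2\delta\ge1/2$. ∎

**Discussion.**

- Sums of polynomially many backflow determinants, geminal and Pfaffian models, hidden-fermion states, and attention-based models can all be evaluated by circuits of polynomial size, given polynomially many bits of precision. On the targets of Corollary 8, none of them has a super-polynomial size advantage over one determinant.
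- The same holds for occupation-number models on a real-space grid of polynomial size, such as matrix product states of polynomial bond dimension. A circuit can locate the particles, sort them, and return the signed amplitude.
- The separation of Zweig and Bruna (2022) between sums of Slater determinants and Jastrow models has no analogue one level higher in our setting. Jastrow networks and backflow determinants are polynomially equivalent.
- The bounds are relative. They do not assert that every ground state has a small circuit. Theorem 5 is also uninformative when $\mathcal Af$ is exponentially smaller than $f$.
- Our exponents are large and have not been optimized. We count parameters in real arithmetic, allow polynomial depth, and make no claim about conditioning or training.

## 6 Conclusion

Writing a wave function as one determinant of equivariant neural orbitals costs only a polynomial factor in the energy norm, compared with any circuit for its amplitudes. This holds for all targets of polynomially bounded regularity and extent, and for molecular bound states the regularity is automatic. Other antisymmetric architectures may still save polynomial factors or be easier to optimize. The smallest possible overhead remains to be determined.

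## Appendix A. Auxiliary Results for Theorem 5

Throughout this appendix, $\Omega=[0,1]^D$. We use the Sobolev inequalities

$$\sup_{\mathbb R}v^2\le\int_{\mathbb R}\big(v^2+(v')^2\big),\qquad\sup_{\mathbb R^2}v^2\le C\int_{\mathbb R^2}|(1-\Delta)v|^2. \tag{6}$$

We apply them in one or two orthonormal coordinates and integrate over the others. Their constants therefore do not depend on $n$.

The operator $\mathcal T$ discards a grid when two particles share a bucket. The first lemma shows that this is harmless for antisymmetric functions.

**Lemma 10.** *If $\psi\in H^2$ is antisymmetric and vanishes outside $\Omega$, then*

$$\|(1-q)\psi\|_{H^1}\le Cn^3h^{1/2}\|\psi\|_{H^2}.$$

**Proof.** Let $Y_{ij}=\{x:|x_i-x_j|_\infty\le h\}$. Suppose that $x$ lies in the interior of $\Omega$ and in no $Y_{ij}$. If $p_t(x)>0$, then every particle lies in a bucket of grid $t$, and these buckets are different. Thus $q=1$ on the open set of such $x$. By (3),

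$$\|(1-q)\psi\|_{H^1}^2\le\sum_{i<j}\int_{Y_{ij}}\big((1+2L^2)\psi^2+2|\nabla\psi|^2\big).$$

Fix $i<j$. Use the orthonormal coordinates given by $y=(x_i-x_j)/\sqrt2$, by $(x_i+x_j)/\sqrt2$, and by the other particles. On $Y_{ij}$, the variable $y$ ranges over a centered cube of side $\sqrt2h$. The function $\psi$ is odd in $y$, so it has mean zero on that cube. Poincaré's inequality on the cube has constant $2h^2/\pi^2$, and so

$$\int_{Y_{ij}}\psi^2\le h^2\int_{Y_{ij}}|\nabla\psi|^2.$$

Next, apply the first inequality in (6) to each component of $\nabla\psi$, in the variable $y_1$. This gives $\int_{Y_{ij}}|\nabla\psi|^2\le2h\|\psi\|_{H^2}^2$. Since $Lh\le Cn^2$, the sum is at most $Cn^6h\|\psi\|_{H^2}^2$. ∎

Sorting evaluates a function in only one of the $n!$ orders, so it could magnify an $L^2$ error greatly. Random permutations prevent this, because their variance has a symmetric pointwise bound.

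**Lemma 11.** *Let $f\in C^1$, let $F$ be as in (4), and put $g=F-\mathcal Af$. Then, at every point,*

$$\mathbb E(\mathcal Tg)^2\le\frac{\langle f^2\rangle}K,\qquad\mathbb E|\nabla\mathcal Tg|^2\le\frac{2L^2\langle f^2\rangle+2\langle|\nabla f|^2\rangle}K.$$

**Proof.** At each point, $F$ and $\nabla F$ are averages of $K$ independent terms with means $\mathcal Af$ and $\nabla\mathcal Af$. Hence $\mathbb Eg^2\le\langle f^2\rangle/K$ and $\mathbb E|\nabla g|^2\le\langle|\nabla f|^2\rangle/K$. By (3) and the Cauchy–Schwarz inequality,

$$(\mathcal Tg)^2(x)\le\sum_tq_t(x)\,g(\pi_tx)^2,$$

$$|\nabla\mathcal Tg|^2(x)\le2L\sum_t|\nabla q_t(x)|\,g(\pi_tx)^2+2\sum_tq_t(x)\,|(\nabla g)(\pi_tx)|^2,$$

where the sums run over those $t$ with $x\in O_t$. The permutations $\pi_t(x)$ are deterministic, and $\langle f^2\rangle$ and $\langle|\nabla f|^2\rangle$ are symmetric. Taking expectations proves the lemma. ∎

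To write a function in the form (2), we must divide by the cofactors. Each $c_i$ can vanish on hyperplanes. However, all of them vanish together only when at least two pairs of first coordinates coincide. That set has codimension two, and we remove it with a polynomial that has high degree but a short program.

**Proposition 12.** *For every $m\in\mathbb N$ there are polynomials $\chi,\vartheta_1,\dots,\vartheta_n$, computed by a network of size at most $Cmn^4$, with the following properties.*

(i) *$\chi$ is symmetric, and $0\le\chi\le1$ on $\Omega$.*

(ii) *$\sum_ic_i\vartheta_i=\chi$, and $\vartheta_j(\pi x)=\operatorname{sgn}(\pi)\vartheta_{\pi(j)}(x)$ for all $\pi$ and $j$.*

(iii) *Every $v\in H^2$ that vanishes outside $\Omega$ satisfies*

$$\|(1-\chi)v\|+\|(1-\chi)\nabla v\|+\|v\nabla\chi\|\le Cn^4m^{-1/2}\|v\|_{H^2}.$$

*For $d\ge2$, the same holds with (ii) replaced by $V\vartheta=\chi$ for one complex antisymmetric polynomial $\vartheta$.*

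**Proof.** *Construction.* For a pair $P=\{i<j\}$, let $\ell_P=s_j-s_i$. For $k=m+1,\dots,2m$, define $e_{k,P}=(1-\ell_P^2)^{4^k}$ and

$$\theta_{k,i}=\frac1n\prod_P(1-e_{k,P})+\frac12\sum_{P\ni i}e_{k,P}\prod_{P'\ne P}(1-e_{k,P'}).$$

Set

$$\chi_k=\sum_i\theta_{k,i},\qquad\chi=\frac1m\sum_k\chi_k,\qquad\vartheta_i=\frac1m\sum_k\frac{\theta_{k,i}}{c_i}.$$

On $\Omega$ we have $e_{k,P}\in[0,1]$. Consider independent events, indexed by the pairs $P$, with these probabilities. Then $\chi_k$ is the probability that at most one of them occurs. This proves (i).

Every term of $\theta_{k,i}$ contains the factor $1-e_{k,P}$ for each pair $P$ with $i\notin P$. Moreover, $c_i=(-1)^{n+i}\prod_{P\not\ni i}\ell_P$, and

$$\frac{1-e_{k,P}}{\ell_P}=\ell_P\prod_{r=0}^{2k-1}\big(1+(1-\ell_P^2)^{2^r}\big). \tag{7}$$

Thus $\vartheta_i$ is a polynomial. By repeated squaring, all $e_{k,P}$ and all quantities (7) are computed in $Cmn^2$ steps. Each $\theta_{k,i}$ and each $\theta_{k,i}/c_i$ then takes $Cn^3$ steps. Lemma 15(i) gives the size bound. Property (ii) follows from $\theta_{k,j}(\pi x)=\theta_{k,\pi(j)}(x)$ and the transformation rule for $c_j$.

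*Estimates.* All pointwise bounds below are on $\Omega$. The union bound gives

$$0\le1-\chi\le\sum_P\exp(-4^m\ell_P^2).$$

Apply the first inequality in (6) in the coordinate $\ell_P/\sqrt2$. It shows that the first two terms in (iii) are at most $Cn^22^{-m/2}\|v\|_{H^2}$.

For the third term, note that $-\partial\chi_k/\partial e_{k,P}$ is the probability that exactly one event other than $P$ occurs. It is therefore at most $\sum_{P'\ne P}e_{k,P'}$. Also,

$$|\nabla e_{k,P}|\le2\sqrt2\,4^k|\ell_P|\exp(-4^k\ell_P^2/2)\le C2^k\exp(-4^k\ell_P^2/4).$$

It follows that

$$|\nabla\chi|\le\frac Cm\sum_{P\ne P'}\Gamma(\ell_P,\ell_{P'}),\qquad\Gamma(y)=\sum_{k=m+1}^{2m}2^k\exp(-4^k|y|^2/4),\quad y\in\mathbb R^2.$$

A Gaussian integral gives

$$\int_{\mathbb R^2}\Gamma^2=4\pi\sum_{k,k'}\frac{2^{k+k'}}{4^k+4^{k'}}\le4\pi\sum_{k,k'}2^{-|k-k'|}\le12\pi m.$$

For $P\ne P'$, the gradients of $\ell_P$ and $\ell_{P'}$ have Gram determinant $3$ or $4$. So the integral of $\Gamma(\ell_P,\ell_{P'})^2$ over the plane that they span is also at most $12\pi m$. The second inequality in (6), applied in this plane, yields

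$$\|\Gamma(\ell_P,\ell_{P'})v\|\le C\sqrt m\,\|v\|_{H^2}.$$

Summing over at most $n^4$ choices of $(P,P')$ proves (iii).

*The Jastrow case.* Take $\ell_P=(z_j-z_i)/\sqrt2$, so that $|\ell_P|\le1$ on $\Omega$. Set $e_{k,P}=(1-|\ell_P|^2)^{4^k}$ and $\chi_k=\prod_P(1-e_{k,P})$, and average over $k$ as before. Identity (7) holds with $\bar\ell_P$ as the first factor on the right and $|\ell_P|^2$ in place of $\ell_P^2$. Hence $\vartheta=\chi/V$ is an antisymmetric polynomial in the real coordinates, and it satisfies the same size bound. Furthermore,

$$1-\chi\le\sum_P\exp(-4^m|\ell_P|^2),\qquad|\nabla\chi|\le\frac Cm\sum_P\Gamma(\operatorname{Re}\ell_P,\operatorname{Im}\ell_P).$$

Since $\operatorname{Re}\ell_P$ and $\operatorname{Im}\ell_P$ are orthonormal coordinates, the estimates above apply. ∎

It remains to compute the orbital with one round of sum pooling. We use the table construction of Gonon et al. (2026), once for each grid.

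**Proposition 13.** *Let $F$ be a network of size $S_F$, and let $\vartheta_i$ be as in Proposition 12. There are networks $\alpha,\rho$ of total size at most $Cn(S_F+mn^4+nJ^d)$ such that, for all $x\in\mathbb R^D$ and all $i$,*

$$\rho\Big(x_i,\sum_k\alpha(x_k)\Big)=\vartheta_i(x)\,\mathcal TF(x).$$

*In the Jastrow case, networks of the same size satisfy $\rho\big(\sum_k\alpha(x_k)\big)=\vartheta(x)\,\mathcal TF(x)$.*

**Proof.** For a bucket $Q=\prod_{l=1}^d(u_l,u_l+h)$ and a point $y\in\mathbb R^d$, let

$$a_Q(y)=\prod_{l=1}^d\Big[\eta\Big(\frac{y_l-u_l}\gamma\Big)-\eta\Big(\frac{y_l-u_l-h}\gamma+1\Big)\Big].$$

This equals $\mathbf 1_Q(y)$ whenever all coordinates of $y$ are at distance at least $\gamma$ from the walls of the grid of $Q$.

Let $\alpha(y)$ list $\sum_lb_t(y_l)$ for every grid, and $a_Q(y)$ and $a_Q(y)y$ for every bucket of every grid. The pooled vector then consists of

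$$\beta_t(x),\qquad N_Q=\sum_ka_Q(x_k),\qquad X_Q=\sum_ka_Q(x_k)x_k .$$

The network $\rho$ computes all $p_t$ from the $\beta_t$, and all $a_Q(x_i)$ from its first argument. For each grid $t$, with $Q$ ranging over its buckets and $j=1,\dots,n$, it then computes

$$\mathrm{ok}_t=\sigma\Big(1-\Big(n-\sum_QN_Q\Big)^2-\sum_QN_Q(N_Q-1)\Big),$$

$$\mathrm{sel}_{j,Q}=N_Q\,\sigma\Big(1-\Big(j-\sum_{Q'\le Q}N_{Q'}\Big)^2\Big),$$

$$y^t_j=\sum_Q\mathrm{sel}_{j,Q}X_Q,\qquad v^t_j=\sum_Q\mathrm{sel}_{j,Q}\,a_Q(x_i).$$

Its output is

$$\sum_tp_t\,\mathrm{ok}_t\,F(y^t)\sum_jv^t_j\,\vartheta_j(y^t).$$

Terms with $p_t(x)=0$ vanish. Suppose that $p_t(x)>0$. By Lemma 3, $a_Q(x_k)=\mathbf 1_Q(x_k)$ for all particles and all buckets of grid $t$. Hence $N_Q$ counts the particles in $Q$, and $\mathrm{ok}_t=\mathbf 1_{O_t}(x)$.

If in addition $x\in O_t$, then $\mathrm{sel}_{j,Q}$ indicates that $Q$ is the $j$-th occupied bucket. Therefore $y^t=\pi_tx$, and $v^t_j$ indicates that $\pi_t(j)=i$. By Proposition 12(ii), the inner sum equals $\operatorname{sgn}(\pi_t)\vartheta_i(x)$. The output is thus $\vartheta_i(x)\mathcal TF(x)$.

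In the Jastrow case, replace the inner sum by $\vartheta(y^t)=\operatorname{sgn}(\pi_t)\vartheta(x)$. This does not use $x_i$.

Each of the $T\le Cn$ grids requires $CnJ^d$ steps, one evaluation of $F$, and one evaluation of the network from Proposition 12. Lemma 15(i) gives the size bound. ∎

## Appendix B. Feedforward Neural Networks

**Definition 14.** A *network* is a finite sequence of neurons. Each neuron applies $\sigma$ to an affine function of the inputs and the earlier neurons. The outputs are affine functions of the inputs and the neurons. The *size* is the total number of inputs, outputs, neurons, and nonzero coefficients.

Networks are $C^1$ and have locally Lipschitz gradients. In particular, a compactly supported network belongs to $H^2$.

**Lemma 15.**

(i) *Up to constant factors in size, networks are equivalent to straight-line programs whose steps are constants, additions, multiplications, and applications of $\sigma$.*

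(ii) *For every circuit of size $S$ and every finite set of inputs, some network of size at most $CS$ agrees with the circuit on that set.*

(iii) *On every compact set, a network of size $S$ is a $C^1$ limit of tanh networks of size at most $CS$.*

**Proof.** (i) A network can be evaluated with a constant number of steps per unit of size. Conversely, we have

$$t^2=\sigma(t)+\sigma(-t),\qquad st=\tfrac14\big((s+t)^2-(s-t)^2\big),\qquad t=t\cdot1.$$

So the result of each step is an affine function of a bounded number of new neurons, each with a bounded number of weights.

(ii) Let $\tau>0$ be smaller than every positive value that enters a threshold on the given inputs. Replace each threshold by $\eta(t/\tau)$ and apply (i).

(iii) As $\lambda\to0$, the functions

$$\frac{\tanh(1+\lambda t)-2\tanh(1)+\tanh(1-\lambda t)}{\lambda^2\tanh''(1)}\qquad\text{and}\qquad t^2\,\frac{1+\tanh(t/\lambda)}2$$

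converge in $C^1$ on compact sets to $t^2$ and $\sigma(t)$, respectively. Products reduce to squares as in (i), and composition preserves this convergence. Hence every neuron can be approximated by a tanh network of bounded size. ∎

## Appendix C. Auxiliary Result for Theorem 7

We turn a discontinuous circuit function into a network with controlled derivatives. A direct quadrature for a convolution in $\mathbb R^D$ would have exponentially many terms. We instead use a kernel that almost fills a cube, centered at the points of a randomly shifted lattice. At most one term is then active at any point, and the variance is polynomial.

**Proposition 16.** *Let $\mu,\varepsilon\in(0,1]$ and $M=290D^3/\mu^2$. There is an even probability density $\kappa$ on $\mathbb R^D$ whose characteristic function satisfies*

$$|\xi|\,|\hat\kappa(\xi)|\le\frac5\mu,\qquad0\le1-\hat\kappa(\xi)\le\min\Big(\frac{\mu^2|\xi|^2}8,\frac{\mu|\xi|}2\Big), \tag{8}$$

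*and which has the following property. For every circuit function $f$ of size $S$ and range $R\ge1$, there is a network $g$ of size at most $S\cdot\operatorname{poly}(n,R,1/\mu,1/\varepsilon)$, vanishing outside $[-2R,2R]^D$, such that*

$$\|g-\kappa*f\|_{H^2}\le\varepsilon\|f\|,\qquad\|\kappa*f\|_{H^2}\le M\|f\|.$$

**Proof.** In this proof, $x^1,\dots,x^D$ are the real coordinates of $x$.

*The kernel.* Let $\lambda=1/(6D)$ and $a=1-3\lambda$. Then $a\ge3/4$ and $a^D\ge1/2$. For $b\ge\lambda$, define

$$\omega_b(v)=\eta\Big(\frac{v+b/2}\lambda+\frac12\Big)-\eta\Big(\frac{v-b/2}\lambda+\frac12\Big).$$

This is the indicator of $[-b/2,b/2]$ convolved with an even probability density on $[-\lambda/2,\lambda/2]$. In particular, $0\le\omega_b\le1$ and $|\omega_b''|\le4/\lambda^2$. The function $\omega_{1-\lambda}$ equals one on the support of $\omega_a$ and vanishes outside $(-1/2,1/2)$. Put

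$$\kappa(x)=(a\mu)^{-D}\prod_{r=1}^D\omega_a(x^r/\mu).$$

We use the inequality $1/\sin^2t\ge t^{-2}+1/3$. For $|t|<\pi$, it follows from $1/\sin^2t=\sum_{k\in\mathbb Z}(t+k\pi)^{-2}$ by pairing $k$ with $-k$ and using convexity. For $|t|\ge\pi$, its right-hand side is less than one. Thus $(\sin t/t)^2\le(1+t^2/3)^{-1}$, and

$$|\hat\kappa(\xi)|^2\le\prod_r\Big(1+\frac{a^2\mu^2\xi_r^2}{12}\Big)^{-1}\le\Big(1+\frac{\mu^2|\xi|^2}{25}\Big)^{-1}.$$

This proves the first bound in (8).

Under $\kappa$, the coordinates are independent and centered, with variance at most $\mu^2/4$. Since $1-\cos t\le t^2/2$, we get $0\le1-\hat\kappa(\xi)\le\mu^2|\xi|^2/8$. Taking the geometric mean with the bound $1-\hat\kappa\le2$ completes (8).

*Sampling.* For $u$ uniform in $[0,\mu)^D$, set

$$g_u(x)=\mu^D\sum_{y\in u+\mu\mathbb Z^D}f(y)\,\kappa(x-y).$$

Then $\mathbb Eg_u=\kappa*f$. The summands have disjoint supports, so

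$$\mathbb E\|g_u\|_{H^2}^2=\mu^D\|\kappa\|_{H^2}^2\|f\|^2.$$

The kernel is supported on a set of volume at most $\mu^D$, and

$$|(1-\Delta)\kappa|\le2\mu^{-D}\Big(1+\frac{4D}{\lambda^2\mu^2}\Big)\le M\mu^{-D}.$$

Therefore $\mathbb E\|g_u\|_{H^2}^2\le M^2\|f\|^2$, and Jensen's inequality gives the bound on $\kappa*f$.

Let $g$ be the average of $\lceil M^2/\varepsilon^2\rceil$ independent copies of $g_u$. Since $H^2$ is a Hilbert space, $\mathbb E\|g-\kappa*f\|_{H^2}^2\le\varepsilon^2\|f\|^2$. We fix shifts for which this bound holds. Each $g_u$ vanishes outside $[-2R,2R]^D$.

*Realization as a network.* Fix $u$ and let $G_r=(u^r+\mu\mathbb Z)\cap[-R,R]$. By Lemma 15(ii), a network $\tilde f$ of size at most $CS$ agrees with $f$ on the finite set $G_1\times\dots\times G_D$. Define

$$A_r(v)=\sum_{y\in G_r}\omega_a\Big(\frac{v-y}\mu\Big),\qquad\zeta_r(v)=\sum_{y\in G_r}y\,\omega_{1-\lambda}\Big(\frac{v-y}\mu\Big).$$

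If $A_r(v)\ne0$, then exactly one $y\in G_r$ contributes to $A_r(v)$, and $\zeta_r(v)=y$. Hence

$$g_u(x)=a^{-D}\,\tilde f\big(\zeta_1(x^1),\dots,\zeta_D(x^D)\big)\prod_{r=1}^DA_r(x^r).$$

By Lemma 15(i), this is a network of size at most $C(S+DR/\mu)$. Summing over the shifts gives the size bound for $g$. ∎
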